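# A Short Proof of Convergence to Team-Maxmin Equilibria in Zero-Sum Multiplayer Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A Team-Maxmin Equilibrium (TME) is a best Nash equilibrium for a team whose members randomize independently against one adversary. For finite zero-sum games of this kind in normal form, Zhang & An (2020) proved that two incremental strategy generation algorithms, ISGT and CISGT, converge to a TME. This paper gives a simpler proof. First, we bound the value of the full game by conditioning an arbitrary team strategy on the restricted action sets. This takes one displayed inequality and no equilibrium theory, and it replaces both lemmas of the original proof. Second, we derive the convergence of both algorithms with no additional assumptions. Finally, we show that they return an $\epsilon$-TME when restricted games are solved only to $\epsilon$-TMEs, provided that best responses and the correlated phase of CISGT remain exact.

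## 1. Introduction

Many games have too many pure strategies to list. For two-player zero-sum games, a standard remedy is Incremental Strategy Generation (ISG), also called the double oracle algorithm (McMahan et al., 2003; Jain et al., 2011). It solves a small restricted game, adds best responses, and repeats. It stops at a Nash Equilibrium (NE) of the full game, which suffices because all NEs have the same value.

This paper concerns games between a team and a single adversary, where the team members share a utility function but cannot correlate their actions. Here NEs can have different values, and the team wants the best one, a Team-Maxmin Equilibrium (TME) (von Stengel & Koller, 1997). Zhang & An (2020) showed that ISG can stop at a worse NE. Their algorithm ISGT therefore also adds every joint action of the team that earns more than the current value against some adversary action of the restricted game. Their algorithm CISGT precedes this with a phase in which the team is allowed to correlate. Their main result is that both algorithms converge to a TME in every finite zero-sum game of this kind.

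However, the original proof is indirect. It carries the property of being a best equilibrium through a chain of intermediate games, using two lemmas that are each proved by contradiction.

We replace that chain with one observation. Given any team strategy, let the adversary respond, within the restricted game, to that strategy *conditioned on the team playing inside the restricted game*. The conditioned strategy is still independent across members, so inside the restricted game the team earns at most the restricted value in expectation. Outside it, the stopping rule says that every outcome earns at most that value.

First, we state this observation as Lemma 1. Second, we deduce the optimality criterion of Zhang & An and the convergence of ISGT (Theorems 1 and 2). Third, we treat CISGT (Theorem 3). Finally, we allow the restricted TMEs to be approximate, with the other steps exact (Theorem 4).

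## 2. Related Work

Von Stengel & Koller (1997) introduce TMEs. They prove that every maxmin strategy profile of the team extends to an NE, and observe that no NE gives the team more. Basilico et al. (2017) study the Correlated TME (CTME), whose value bounds the TME value from above. We reuse both of these elementary bounds, together with the usual termination argument for ISG (McMahan et al., 2003).

The closest work is Zhang & An (2020), to whom the algorithms and the convergence results are due. We know of no proof of these results other than theirs. Later algorithms address extensive-form games, with correlation (Zhang et al., 2021) or without it (Zhang et al., 2022).

Their proof has three steps.

1. Their Lemma 1 restores the adversary's missing actions, by refuting the existence of a better equilibrium.
2. Their Lemma 2 calls Lemma 1 and then restores the team's missing actions, by shifting probability within a hypothetical better equilibrium.
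3. Their Theorem 2 applies Lemma 2 to an auxiliary game in which only the adversary is restricted, and then applies Lemma 1 again.

The last step must pass from "the auxiliary game has no better equilibrium" to "no team strategy guarantees more in the auxiliary game". That passage is the theorem of von Stengel & Koller, applied to a game that the algorithm never solves.

Our Lemma 1 bounds the guarantee of every team strategy directly. It needs no auxiliary game, no hypothetical equilibrium and no existence theorem. Its only tool is the standard fact that a product distribution conditioned on a product set is again a product distribution. Our Theorem 1 covers their Theorems 2 and 3, and our Theorems 2 and 3 are their Theorems 4 and 7. The two extra exits of CISGT are handled by a condensed form of their own argument.

## 3. Preliminaries

A game $G$ has a team $T=\{1,\dots,n-1\}$ and an adversary $n$. Each player $i$ has a finite nonempty action set $A_i$, and $A_T=\times_{i\in T}A_i$. The team's utility is $u:A_T\times A_n\to\mathbb R$. Every member maximizes $u$, and the adversary minimizes it.

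A *team profile* is an element $y$ of $X_T=\times_{i\in T}\Delta(A_i)$. It plays $a\in A_T$ with probability $y(a)=\prod_{i\in T}y_i(a_i)$. We extend $u$ to mixed strategies by expectation. The *TME value* is

$$v(G)=\max_{y\in X_T}\ \min_{b\in A_n}u(y,b). \tag{1}$$

A profile $x=(x_T,x_n)$ is an NE if no single player gains by deviating. In an NE the adversary plays a best response, so

$$u(x)=\min_{b\in A_n}u(x_T,b)\le v(G). \tag{2}$$

A *TME* is an NE with $u(x)=v(G)$. By (2), its team profile solves Problem (1), and no NE is better for the team. Also by (2), **to prove that an NE $x$ is a TME, it suffices to show $v(G)\le u(x)$.**

Von Stengel & Koller (1997) prove that for every maximizer $x_T$ in (1) there is an $x_n\in\Delta(A_n)$ such that $(x_T,x_n)$ is an NE. Hence TMEs exist and are exactly the NEs that are best for the team, which is the other common definition. This theorem makes the step "compute a TME" in the algorithms well defined. None of the proofs below invokes it.

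A *restricted game* $G'$ is given by nonempty sets $A'_i\subseteq A_i$, with $A'_T=\times_{i\in T}A'_i$. Adding a joint action $a$ to $G'$ means adding each $a_i$ to $A'_i$. Strategies of $G'$ are viewed in $G$ by giving probability zero to the missing actions. Best responses are pure and are taken in the full game, with arbitrary tie-breaking.

A *CTME* is an equilibrium $\bar x=(\bar x_T,\bar x_n)$ of the two-player zero-sum game in which the team may choose any $\bar x_T\in\Delta(A_T)$.

## 4. ISGT in Multiplayer Games

This section first bounds $v(G)$ using a restricted game, and then applies the bound to ISGT.

### 4.1. Bounding the TME Value

In a two-player game, a single mixed strategy of the adversary certifies the value. Against a team this fails. Suppose that three players each have two actions, and that the team receives $1$ if all three choose the same action and $0$ otherwise. Then $v(G)=1/4$, but every mixed strategy of the adversary concedes at least $1/2$ to some joint action. The adversary's reply must therefore depend on the team profile, and conditioning tells us how to choose it.

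**Lemma 1.** *Let $G'$ be a restricted game of $G$, and let $c\in\mathbb R$ satisfy*

*(a) $v(G')\le c$;*

*(b) $u(a,b)\le c$ for all $a\in A_T\setminus A'_T$ and $b\in A'_n$.*

*Then $v(G)\le c$.*

*Proof.* Fix $y\in X_T$. For each $i\in T$, let $p_i$ be the probability of $A'_i$ under $y_i$, and let $y'_i$ be $y_i$ conditioned on $A'_i$ (any distribution on $A'_i$ if $p_i=0$). With $p=\prod_{i\in T}p_i$, we have $y(a)=p\,y'(a)$ for all $a\in A'_T$.

Since $y'$ is a team profile of $G'$, (a) gives an action $b\in A'_n$ with $u(y',b)\le c$. Dropping the terms that are nonpositive by (b),

$$u(y,b)-c=\sum_{a\in A_T}y(a)\big(u(a,b)-c\big)\le\sum_{a\in A'_T}y(a)\big(u(a,b)-c\big)=p\,\big(u(y',b)-c\big)\le0 .$$

So no team profile guarantees more than $c$. □

**Theorem 1.** *Let $x$ be an NE of $G$. If some restricted game $G'$ satisfies (a) and (b) with $c=u(x)$, then $x$ is a TME of $G$.*

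*Proof.* Lemma 1 gives $v(G)\le u(x)$. □

If $x$ is a TME of $G'$, then (a) holds with equality, and we obtain Theorem 2 of Zhang & An (2020). Their Theorem 3 concerns an enlargement of $G'$ that still has value $u(x)$. It is the same statement, applied to whichever of the two restricted games satisfies (b).

### 4.2. Converging to a TME

Algorithm 1 restates ISGT in our notation. A *round* is one pass of the outer loop.

**Algorithm 1** ISGT (Zhang & An, 2020)

```
 1: start from any restricted game G';  v* ← −∞
 2: repeat
 3:    repeat
 4:       x ← a TME of G'
 5:       if this is the first inner pass of the round and u(x) = v*: return x*
 6:       for every player i, add a best response against x to A'_i
 7:    until Line 6 adds nothing
 8:    x* ← x;  v* ← u(x)
 9:    S ← { a ∈ A_T \ A'_T : u(a,b) > v* for some b ∈ A'_n }
10:    add every a ∈ S to G'
11: until S is empty
12: return x*
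```

**Theorem 2.** *For every finite game $G$ as in Section 3 and every initial restricted game, ISGT terminates and returns a TME of $G$.*

*Proof.* Each loop repeats only after an action has been added, so the algorithm terminates.

At Line 8, $x$ is an NE of $G'$, and $G'$ contains a best response against $x$ for every player. Hence $x^*$ is an NE of $G$.

After Line 10, condition (b) holds with $c=u(x^*)$, because every violating joint action is now in $A'_T$ and $A'_n$ has not changed.

Line 5 cannot return in the first round, so the algorithm always returns after an execution of Line 10 and before $G'$ changes again. At that moment $v(G')=u(x^*)$. At Line 5 this is the test itself. At Line 12 it holds because $S$ is empty, so $x^*$ is still a TME of $G'$. Theorem 1 now applies. □

## 5. The CTME Based ISGT (CISGT)

This section extends the proof to CISGT, first with exact and then with approximate solutions of the restricted games.

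### 5.1. Converging to a TME

CISGT, shown in Algorithm 2, computes a CTME before running ISGT, and it has two additional exits. Line 6 uses the procedure of Basilico et al. (2017) to turn a correlated strategy into a team profile. The proof works for any choice of $z\in X_T$.

**Algorithm 2** CISGT (Zhang & An, 2020)

```
1: start from any restricted game G'
2: repeat
3:    x̄ ← a CTME of G'
4:    add to G' a joint action maximizing u(·, x̄_n) over A_T
      and an action minimizing u(x̄_T, ·) over A_n
5: until Line 4 adds nothing
6: v̄ ← u(x̄);  z ← a team profile obtained from x̄_T
7: if u(z,b) ≥ v̄ for all b ∈ A_n: return (z, x̄_n)
8: run Algorithm 1 from the current G', with one extra test
   each time its inner loop ends:  if u(x) ≥ v̄: return x
```

**Theorem 3.** *For every finite game $G$ as in Section 3 and every initial restricted game, CISGT terminates and returns a TME of $G$.*

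*Proof.* The first loop repeats only after an action has been added, so it ends. At that point $G'$ contains a best joint action against $\bar x_n$, so $u(a,\bar x_n)\le\bar v$ for every $a\in A_T$. Averaging gives

$$u(y,\bar x_n)\le\bar v\quad\text{for all }y\in X_T,\qquad\text{and hence}\qquad v(G)\le\bar v. \tag{3}$$

If Line 7 returns, then $u(y,\bar x_n)\le\bar v\le u(z,b)$ for all $y\in X_T$ and $b\in A_n$. So $(z,\bar x_n)$ is an NE with utility $\bar v$. If the extra test returns $x$, then $u(x)\ge\bar v$, and $x$ is an NE of $G$ because the inner loop has ended. In both cases the output is an NE with utility at least $v(G)$, and thus a TME.

Otherwise Algorithm 1 runs to completion, and Theorem 2 applies. □

Every CTME of $G$ satisfies (3), so the two cases above also prove Theorems 5 and 6 of Zhang & An (2020).

### 5.2. Converging to an $\epsilon$-TME

For $\epsilon\ge0$, a profile $x$ is an *$\epsilon$-NE* if no single player gains more than $\epsilon$ by deviating. It is an *$\epsilon$-TME* if, in addition, $|u(x)-v(G)|\le\epsilon$. Zhang & An (2020, footnote 4) remark, without a separate proof, that their results extend to $\epsilon$-TMEs. Lemma 1 gives this by a change of the constant $c$.

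**Theorem 4.** *Let Line 4 of Algorithm 1 return an $\epsilon$-TME of $G'$, and replace $\bar v$ by $\bar v-\epsilon$ in the two tests of Algorithm 2. Keep all other steps exact. Then both algorithms terminate and return an $\epsilon$-TME of $G$.*

*Proof.* Termination is unchanged. Every $\epsilon$-NE $x$ of $G$ satisfies $u(x)-\epsilon\le\min_b u(x_T,b)\le v(G)$. It therefore suffices to show that the output is an $\epsilon$-NE whose utility is at least $v(G)-\epsilon$.

When the inner loop of Algorithm 1 ends, $G'$ contains exact best responses against $x$, so $x$ is an $\epsilon$-NE of $G$. At either exit of Algorithm 1, conditions (a) and (b) hold with $c=u(x^*)+\epsilon$, as in Theorem 2. Lemma 1 then gives $v(G)\le u(x^*)+\epsilon$. If the extra test returns $x$, then (3) gives $v(G)\le\bar v\le u(x)+\epsilon$.

If Line 7 of Algorithm 2 returns, then $u(y,\bar x_n)\le\bar v$ and $u(z,b)\ge\bar v-\epsilon$ for all $y$ and $b$. Hence $u(z,\bar x_n)\in[\bar v-\epsilon,\bar v]$, and no player gains more than $\epsilon$ by deviating. By (3), $u(z,\bar x_n)\ge v(G)-\epsilon$. □

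## 6. Conclusion and Future Work

This paper proves that ISGT and CISGT converge to a TME in finite zero-sum games between a team and one adversary. The main step is a single inequality, obtained by conditioning a team profile on the restricted action sets. The algorithms are unchanged, and we make no claim about their running time. A natural next question is whether conditioning gives a similar criterion for extensive-form games without passing to the normal form.

## References

Basilico, N., Celli, A., De Nittis, G., and Gatti, N. Team-maxmin equilibrium: Efficiency bounds and algorithms. In *AAAI*, pp. 356–362, 2017.

Jain, M., Korzhyk, D., Vaněk, O., Conitzer, V., Pěchouček, M., and Tambe, M. A double oracle algorithm for zero-sum security games on graphs. In *AAMAS*, pp. 327–334, 2011.

McMahan, H. B., Gordon, G. J., and Blum, A. Planning in the presence of cost functions controlled by an adversary. In *ICML*, pp. 536–543, 2003.

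von Stengel, B. and Koller, D. Team-maxmin equilibria. *Games and Economic Behavior*, 21(1–2):309–321, 1997.

Zhang, Y. and An, B. Converging to team-maxmin equilibria in zero-sum multiplayer games. In *ICML*, PMLR 119, pp. 11033–11043, 2020.

Zhang, Y., An, B., and Černý, J. Computing ex ante coordinated team-maxmin equilibria in zero-sum multiplayer extensive-form games. In *AAAI*, 2021. arXiv:2009.12629.

Zhang, Y., An, B., and Subrahmanian, V. S. Correlation-based algorithm for team-maxmin equilibrium in multiplayer extensive-form games. In *IJCAI*, pp. 606–612, 2022.
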